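\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\cost}{\operatorname{cost}}

\title{\bf A relaxation gap for dissipative reaction-diffusion systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that maximal dissipativity of an evolution equation in a Hilbert space does not make its Liouville equation an exact reformulation. For any three distinct diffusion coefficients, there is a cubic reaction-diffusion system on the three-dimensional torus which is the gradient flow of a convex energy, and whose Liouville equation has compactly supported solutions following any prescribed curve arbitrarily closely. The same holds for the complex Ginzburg-Landau equation in its monotone, Benjamin-Feir unstable range. These solutions are laws of random weak solutions for which every term of the equation is integrable. The gap disappears for gradient systems with two species and for equal diffusion coefficients. It is present on balls of $H^s$ for $s<1/2$ and absent for $s>1/2$.
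\end{abstract}

\section{Introduction}

The {\it moment-SOS hierarchy} \cite{hkl} handles a non-linear problem in two stages. The problem is first rewritten as a linear problem on measures, and the measures are then replaced by finitely many moments subject to semidefinite constraints. The second stage can at best recover the value of the linear problem. One must therefore know that the first stage creates no {\it relaxation gap}.

For partial differential equations (PDEs), one may use occupation measures on finite-dimensional sets. Gaps then occur for systems \cite{kr}, and they were recently excluded for scalar semilinear parabolic equations \cite{leb}. One may also write the PDE as $\dot y=f(y)$ in a Hilbert space and use the Liouville equation, tested against cylindrical functions. The absence of a gap for this formulation is an assumption in \cite{hikv}. Chhatoi, Henrion, Marx and Seguin \cite[Theorem 1, Corollary 1]{chms} state that it holds whenever $f$ is maximal and quasi-dissipative.

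The Liouville equation involves $f$ only through its components $\langle e,f(z)\rangle$. The uniqueness argument of \cite{chms}, like those of \cite{al,css}, uses integrability of a {\it norm} of $f$, which the equation does not express. This raises a question. Is dissipativity enough by itself, or can energy enter the system without being detected by any test function?

In this paper, we show that it can, even for a semilinear gradient flow of a convex polynomial energy, and for measures with compact support which are carried at every time by smooth functions. The failure is complete, since the solutions of the Liouville equation approximate every continuous curve. In particular, the two statements of \cite{chms} need an additional hypothesis. We also locate the phenomenon: it needs unequal diffusion coefficients, at least three species in the gradient case, and at most half a derivative of uniform regularity. The scalar equations treated in \cite{chms} are not affected.

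The result also appears to be new as a statement about PDEs. Non-uniqueness for semilinear heat equations is known when the non-linearity is a source \cite{hw,ns,ghll}. For the complex Ginzburg-Landau equation see \cite{ds}, which to our knowledge also concerns that sign. For scalar absorption, uniqueness follows from Kato's inequality \cite{bf}, and it is discussed in \cite{dy} as an obstruction to convex integration. The examples known to us with monotone non-linearities are quasilinear or contain a transport term \cite{ct,bms}. Here the non-linearity is monotone and of order zero, the data are smooth, and the time derivative and the second space derivatives are integrable.

Our proof is a convex integration scheme. Removing a residual by iteration was applied to a semilinear equation in \cite{christ}. We borrow the use of concentrated building blocks from \cite{bv}, and the gluing in time from \cite{isett,bcv,cl}. The new ingredients are an amplification property of the non-linearity, an algebraic proof that convex potentials can have this property, and a random placement of the blocks, which makes all the components of $f$ integrable while its norm is not.

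The paper is organized as follows. Section \ref{sec:eq} introduces the equations and the amplification property, and Section \ref{sec:ex} gives two families of examples. Section \ref{sec:lin} recalls the Liouville equation. Section \ref{sec:main} contains the main results, Theorem \ref{gap} on the gap and Theorem \ref{nogap} on its absence. Consequences for the hierarchy are drawn in Section \ref{sec:sos}, and open questions are listed in Section \ref{sec:conc}. The Appendix contains the remaining proofs.

\section{Dissipative and amplifying evolution equations}\label{sec:eq}

Let $\T^3:=(\R/\mathbb Z)^3$ and $\HH:=L^2(\T^3;\R^N)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider
\begin{equation}\label{ode}
\dot y=f(y),\quad y(0)=y_0,\quad t\in[0,1],\qquad f(y):=A\Delta y-g(y),\quad D(f):=H^2 .
\end{equation}
Throughout, $A$ is a real matrix with $A+A^T$ positive definite, and $g:\R^N\to\R^N$ is a homogeneous cubic polynomial map such that
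\begin{equation}\label{mono}
(g(u)-g(v))\cdot(u-v)\ge0\ \text{ for all }u,v,\qquad g(u)\cdot u>0\ \text{ for }u\neq0 .
\end{equation}

\begin{lemma}\label{max}
The operator $f$ is dissipative and maximal: $\langle y_1-y_2,f(y_1)-f(y_2)\rangle\le0$ on $D(f)$, and $y\mapsto y-f(y)$ maps $D(f)$ onto $\HH$.
\end{lemma}

\begin{proof}
Dissipativity follows from \eqref{mono} and an integration by parts. Since $H^1\subset L^6$, the map $y\mapsto y-f(y)$ is continuous, monotone and coercive from $H^1$ to $H^{-1}$. It is onto by the Minty-Browder theorem. If $y\in H^1$ and $y-f(y)\in\HH$, then $g(y)\in\HH$, so $y\in H^2$.
\end{proof}

Hence every $y_0\in D(f)$ has a unique strong solution $y(t)$, along which $\|y\|$ and $\|f(y)\|$ do not increase \cite[Chapter IV]{sh}. This bounds $y$ in $H^1$, then $g(y)$ in $\HH$, and then $y$ in $H^2\subset L^\infty$. The solution is smooth if $y_0$ is.

Write $p=(t,x)$, $[p]:=|t|^{1/2}+|x|$ and $P:=\partial_t-A\Delta$. The symbol $\partial^\nu$ denotes any derivative of parabolic order $\nu$, a time derivative counting twice. Let $G$ be the forward fundamental solution of $P$ on $\R^4$. For $t>0$ we have $G(t,x)=t^{-3/2}G(1,x/\sqrt t)$, where $G(1,\cdot)$ is a matrix-valued Schwartz function. Thus
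\begin{equation}\label{G}
|\partial^\nu G(p)|\le C[p]^{-3-\nu}.
\end{equation}
The set $\{[p]\le r\}$ has volume $Cr^5$, so $G*B\in L^3(\R^4)$ whenever $B$ is smooth with compact support.

\begin{definition}[Amplification]\label{amp}
Fix a norm $|\cdot|_*$ on $\R^N$. A profile is a function $B\in C_c^\infty(\R^4;\R^N)$, and its mass is $\int B$. Let
\[
\cost(B):=\int_{\R^4}|B+g(G*B)|_*,\qquad \NN(\xi):=\inf\Big\{\cost(B):\int B=\xi\Big\}.
\]
The operator $f$ is amplifying if, for some choice of the norm, $\NN(\xi)<|\xi|_*$ for all $\xi\ne0$.
\end{definition}

To interpret this, let $V:=G*B$. The cost is the $L^1$ norm of the force $PV+g(V)$ which produces $V$, and the mass is the value of $\int V(t,x)\,dx$ for large $t$. Amplification means that a force can leave behind more than it has spent. It can be detected with small forces. For a non-negative $h\in C_c^\infty(\R^4)$, put
\[
F_h(\xi):=\int_{\R^4}g\big((G*h)\xi\big),
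\]
and let $\KK(\xi)$ be the closed convex cone generated by these vectors.

\begin{lemma}\label{crit}
The function $\NN$ is a seminorm. If $\zeta\in\KK(\xi)$, then $\NN(\xi-\tau\zeta)\le|\xi|_*+o(\tau)$ as $\tau\downarrow0$.
\end{lemma}

\begin{proof}
The profile $-B$ has the same cost as $B$. The scaling
\begin{equation}\label{scale}
B\mapsto r^{-3}B(t/r^2,x/r)
\end{equation}
multiplies mass and cost by $r^2$. Since $G*B$ and $G*B'$ are in $L^3$, the cost of $B+B'(\cdot-p)$ is at most $\cost(B)+\cost(B')+o(1)$ as $p\to\infty$. So $\NN$ is a seminorm.

It follows that the vectors $\zeta$ with the stated property form a closed convex cone, and it suffices to treat $\zeta=F_h(\xi)$ with $\int h=1$. Let $V:=(G*h)\xi$ and $\delta>0$. Choose a profile $\gamma$ with $\int\gamma=\zeta$ and $\int|\gamma-g(V)|_*\le\delta$. The profile $B:=\epsilon h\xi-\epsilon^3\gamma$ has mass $\epsilon(\xi-\epsilon^2\zeta)$, and $g(G*B)=\epsilon^3g(V)+O(\epsilon^5)$ in $L^1$. Therefore
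\[
\NN(\xi-\epsilon^2\zeta)\le\epsilon^{-1}\cost(B)\le|\xi|_*+\delta\epsilon^2+O(\epsilon^4),
\]
and $\delta$ is arbitrary.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Gradient systems with three or more species}

Let $W$ be a convex quartic form on $\R^N$, positive away from the origin, and let $d_i>0$. The system
\begin{equation}\label{rd}
\partial_ty_i=d_i\Delta y_i-\partial_iW(y),\qquad i=1,\dots,N,
\end{equation}
is of the form \eqref{ode}. It is the gradient flow in $\HH$ of the convex energy $\int\big(\frac12\sum_id_i|\nabla y_i|^2+W(y)\big)$.

\begin{lemma}\label{three}
Let $N\ge3$ and let $d_1,\dots,d_N$ be pairwise distinct. There is a non-empty open set of quartic forms $W$, all strictly convex, for which \eqref{rd} is amplifying.
\end{lemma}

The coefficients $d_i$ may be arbitrarily close to each other.

\subsection{The complex Ginzburg-Landau equation}

Identify $\R^2$ with $\mathbb C$ and consider
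\begin{equation}\label{cgl}
\partial_ty=(1+\mathrm i\alpha)\Delta y-(1+\mathrm i\beta)|y|^2y .
\end{equation}
Condition \eqref{mono} holds for $|\beta|\le\sqrt3$, as in \cite{oy}, because $g'(u)w\cdot w\ge(2-\sqrt{1+\beta^2})|u|^2|w|^2$.

\begin{lemma}\label{gl}
If $|\beta|\le\sqrt3$ and $1+\alpha\beta<0$, then \eqref{cgl} is amplifying.
\end{lemma}

An explicit instance is $\alpha=-2$, $\beta=1$. The inequality $1+\alpha\beta<0$ is also the Benjamin-Feir-Newell instability criterion \cite{ak}. Both lemmas are proved in the Appendix.

\section{Linear measure formulation}\label{sec:lin}

A {\it cylindrical function} has the form $\phi(t,z)=\psi(t,\langle z,e_1\rangle,\dots,\langle z,e_n\rangle)$, where $\psi\in C_c^\infty([0,1]\times\R^n)$ and $e_1,\dots,e_n$ is any orthonormal family in $\HH$. The {\it Liouville equation} requires that, for all such $\phi$,
\begin{equation}\label{liou}
\int_0^1\!\!\int_\HH\big(\partial_t\phi+\langle\partial_z\phi,f(z)\rangle\big)\,d\mu_t\,dt=\int_\HH\phi(1,z)\,d\mu_1-\int_\HH\phi(0,z)\,d\mu_0 .
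\end{equation}

\begin{definition}[Measure-valued solutions]
A strong measure-valued solution is a narrowly continuous curve of probability measures $\mu_t$ on $\HH$ such that $\mu_t(D(f))=1$ for every $t$ and \eqref{liou} holds with absolutely convergent integrals. A generalized measure-valued solution is a narrowly continuous curve which is, at every time, the narrow limit of one sequence of strong ones.
\end{definition}

These are Definitions 7 and 8 of \cite{chms}, with the domain condition and the convergence of the integrals made explicit. The curve $\delta_{y(t)}$ is a strong measure-valued solution. We speak of a relaxation gap when there is another one with $\mu_0=\delta_{y_0}$.

\section{Main results}\label{sec:main}

\subsection{Relaxation gap}

\begin{theorem}\label{gap}
Suppose that $f$ is amplifying. Let $0<s<1/2$ and $\varepsilon>0$, and let $v\in C([0,1];H^s)$ be any curve with $y_0:=v(0)$ smooth. There is a random field $U$ on $[0,1]\times\T^3$ with the following properties.
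\begin{enumerate}
\item[(i)] Every realization lies in $C([0,1];H^s)$, with $U(0)=y_0$ and $\sup_t\|U(t)-v(t)\|_{H^s}\le\varepsilon$. The final state $U(1)$ is deterministic.
\item[(ii)] For each $t\in[0,1]$, almost surely, $U$ is a smooth solution of $\partial_tU=A\Delta U-g(U)$ in a neighborhood of $\{t\}\times\T^3$.
\item[(iii)] Almost surely the distributions $\partial_tU$ and $\nabla^2U$ belong to $L^1([0,1]\times\T^3)$. Moreover
\[
\sup_{t,x}\E\big(|\partial_tU|+|\nabla^2U|+|U|^3\big)(t,x)<\infty .
\]
\end{enumerate}
The laws $\mu_t$ of $U(t)$ form a strong measure-valued solution with $\mu_0=\delta_{y_0}$. They are supported in one compact subset of $\HH$, and
\begin{equation}\label{pettis}
\sup_t\int_\HH|\langle e,f(z)\rangle|\,d\mu_t(z)\le C\|e\|\qquad\text{for all }e\in\HH .
\end{equation}
\end{theorem}

In particular, almost every realization is a weak solution of the PDE which is smooth outside a closed null set of times.

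The proof uses three lemmas, established in the Appendix. In these lemmas and in the proof of Theorem \ref{gap}, $|\cdot|$ on $\R^N$ stands for the norm $|\cdot|_*$ of Definition \ref{amp}. For $\Lambda\ge1$, a {\it $\Lambda$-pair} consists of smooth functions $u,R:\R\times\T^3\to\R^N$ whose $C^1$ norms in $(t,x)$ are at most $\Lambda$, with $R$ compactly supported. A {\it correction} $w$ transforms it into
\begin{equation}\label{upd}
u':=u+w,\qquad R':=R+Pw+g(u+w)-g(u).
\end{equation}
Wherever $Pu+g(u)=R$, we then have $Pu'+g(u')=R'$. The first lemma reduces the residual $R$ in expectation.

\begin{lemma}[Concentration]\label{conc}
Let $\theta>\max_{|\xi|=1}\NN(\xi)$ and $0<s<1/2$. There is a constant $C$ such that, for every $\Lambda$-pair and every $0<\ell<1/C$, there is a random smooth correction $w$, supported within parabolic distance $\ell$ of the support of $R$, with
\begin{align}
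\E|R'(p)|&\le\theta|R(p)|+C\Lambda^3\ell,\label{c1}\\
\E\big(|\partial_tw|+|\nabla^2w|\big)(p)&\le C|\log\ell|\,\big(|R(p)|+\Lambda\ell\big)\label{c2}
\end{align}
at every point $p$. For every realization, $\sup_t\|w(t)\|_{H^s}\le C\Lambda\ell^{1/2-s}$ and $(u',R')$ is a $C\Lambda^3\ell^{-20}$-pair.
\end{lemma}

To absorb the logarithm in \eqref{c2} we need $\theta$ to be very small. This follows by applying the lemma to the profiles themselves.

\begin{lemma}[Self-improvement]\label{zero}
If $f$ is amplifying, then $\NN=0$. Hence Lemma \ref{conc} holds for every $\theta>0$.
\end{lemma}

The last lemma confines the residual to a small set of times.

\begin{lemma}[Gluing]\label{glue}
There is a constant $C_0\ge1$, depending only on $A$, $g$ and the norm, with the following property. Let $(u,R)$ be a $\Lambda$-pair with $\Lambda\ge C_0$, let $T:=\Lambda^{-4}$, and let $\mathcal T$ be a translate of $T\mathbb Z$. There is a smooth correction $w$ such that $(u',R')$ is a $\Lambda^6$-pair, $\sup_t\|w(t)\|_{H^1}\le\Lambda^{-1}$, and
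\begin{equation}\label{g1}
|R'|+|\partial_tw|+|\nabla^2w|\le C_0\big(|R|+\Lambda^{-1}\big)\quad\text{pointwise}.
\end{equation}
Both $w$ and $R'$ vanish at times farther than $T$ from the time support of $R$, and $R'$ vanishes at times farther than $T/8$ from $\mathcal T$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{gap}]
{\it Starting point.} Approximate $v$ in $C([0,1];H^s)$ by a smooth function $\tilde v$ with $\tilde v(0)=y_0$. On a short initial interval, interpolate between $\tilde v$ and the solution starting from $y_0$. On a short final interval $[1-\eta,1]$, interpolate between $\tilde v$ and the solution starting from $\tilde v(1)$ at time $1-\eta$. This gives a smooth $u_0$, within $\varepsilon/2$ of $v$, which solves the PDE near $t=0$ and near $t=1$, with $u_0(0)=y_0$. Extend $u_0$ smoothly with compact support. Let $R_0:=Pu_0+g(u_0)$ for $t\in[0,1]$, and $R_0:=0$ otherwise.

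Fix, in this order,
\[
m:=\frac{10}{1/2-s}>20,\qquad\kappa:=19+20m,\qquad\theta:=\frac1{2\kappa C_0},
\]
and then a sufficiently large $\Lambda_0$, so that in particular $(u_0,R_0)$ is a $\Lambda_0$-pair. Put $\Lambda_{n+1}:=\Lambda_n^\kappa$, $T_n:=\Lambda_n^{-4}$ and $\ell_n:=\Lambda_n^{-m}$.

{\it Iteration.} Given a $\Lambda_n$-pair $(u_n,R_n)$, apply Lemma \ref{glue} with a grid $\mathcal T_n$ whose offset is uniform in $[0,T_n)$. Then apply Lemma \ref{conc}, with $\ell=\ell_n$, to the resulting $\Lambda_n^6$-pair. Call the result $(u_{n+1},R_{n+1})$. Each step is a measurable function of the preceding data and of new independent random variables, and the estimates are applied conditionally on the past. For large $\Lambda_0$,
\[
C\Lambda_n^{18}\ell_n\le\Lambda_n^{-1},\qquad C\Lambda_n^6\ell_n^{1/2-s}\le\Lambda_n^{-1},\qquad C\Lambda_n^{18}\ell_n^{-20}\le\Lambda_{n+1}.
\]
So we obtain a $\Lambda_{n+1}$-pair, and both corrections have norm at most $\Lambda_n^{-1}$ in $C(\R;H^s)$.

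Let $\delta_n:=\sup_p\E|R_n(p)|$. By \eqref{g1} and \eqref{c1},
\[
\delta_{n+1}\le\theta C_0(\delta_n+\Lambda_n^{-1})+\Lambda_n^{-1}\le\frac{\delta_n}{2\kappa}+2\Lambda_n^{-1}.
\]
Since $\sum_n(2\kappa)^n\Lambda_n^{-1}<\infty$, we get $\delta_n=O((2\kappa)^{-n})$. By \eqref{g1} and \eqref{c2}, each of the two corrections $w$ of stage $n$ therefore satisfies
\begin{equation}\label{sum}
\sup_p\E\big(|\partial_tw|+|\nabla^2w|\big)(p)\le C\kappa^n(\delta_n+\Lambda_n^{-1})\le C2^{-n},
\end{equation}
where $C$ may now depend on $\Lambda_0$, but not on $n$.

{\it The limit.} Every realization of $u_n$ converges in $C([0,1];H^s)$, and we call the limit $U$. Stage $n$ enlarges the time support of the residual by at most $T_n+\ell_n^2$. For large $\Lambda_0$, all corrections are thus supported in a fixed compact subinterval of $(0,1)$, and their norms add up to at most $\varepsilon/2$. This proves (i).

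For large $\Lambda_0$ we also have $\ell_n^2+\sum_{k>n}(T_k+\ell_k^2)\le T_n/16$. Hence the residual left by the $n$-th gluing, and all later corrections, vanish at times farther than $3T_n/16$ from $\mathcal T_n$. If $\operatorname{dist}(t,\mathcal T_n)>T_n/4$, then near time $t$ the field $U$ is a finite sum of smooth functions and solves the PDE. For fixed $t$, these events are independent and have probability $1/2$. One of them occurs almost surely, which proves (ii).

By \eqref{sum} and Fubini's theorem, the series defining $\partial_tU$ and $\nabla^2U$ converge almost surely in $L^1$. At a fixed point they are almost surely finite sums, and \eqref{sum} bounds their expectations. Finally, \eqref{mono} and (ii) give $|U|^3\le C|g(U)|=C|A\Delta U-\partial_tU|$. This proves (iii).

{\it The Liouville equation.} By (i), the curve $\mu_t$ is narrowly continuous and is supported in a ball of $H^s$, which is compact in $\HH$. By (ii), $\mu_t(D(f))=1$ for every $t$, and
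\[
\E|\langle e,f(U(t))\rangle|\le\int_{\T^3}C|e(x)|\,\E|\partial_tU(t,x)|\,dx\le C\|e\| ,
\]
which is \eqref{pettis}. For fixed $e\in\HH$, estimate \eqref{sum} also shows that the sum of $\iint|e||\partial_tw|$ over all corrections has finite expectation. So almost surely $t\mapsto\langle e,U(t)\rangle$ is absolutely continuous, with derivative $\langle e,f(U(t))\rangle$ for almost every $t$. Apply the chain rule to $\phi(t,U(t))$ and take expectations, as \eqref{pettis} permits. The result is \eqref{liou}.
\end{proof}

\begin{corollary}[{\bf Relaxation gap}]
For the maximal dissipative equations of Lemmas \ref{three} and \ref{gl}, every smooth $y_0$ gives rise to infinitely many strong measure-valued solutions with $\mu_0=\delta_{y_0}$. Moreover, $\delta_{v(t)}$ is a generalized measure-valued solution for every $v\in C([0,1];\HH)$.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem \ref{gap} to curves with different endpoints. For the second, apply it to smooth approximations of $v$, with $\varepsilon\to0$.
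\end{proof}

\subsection{No relaxation gap}

The solutions of Theorem \ref{gap} satisfy
\begin{equation}\label{L3}
\int_0^1\!\!\int_\HH\|z\|_{L^3}^3\,d\mu_t\,dt<\infty .
\end{equation}
The next result shows which of their other features are necessary.

\begin{theorem}\label{nogap}
Let $\mu_t$ be a strong measure-valued solution satisfying \eqref{L3}, with $\mu_0=\delta_{y_0}$ and $y_0\in D(f)$. Then $\mu_t=\delta_{y(t)}$ for all $t$ in each of the following cases:
\begin{enumerate}
\item[(a)] $A$ is a multiple of the identity;
\item[(b)] the equation is \eqref{rd} with $N=2$;
\item[(c)] the measures $\mu_t$ are carried by one bounded subset of $H^s$, with $s>1/2$;
\item[(d)] $\int_0^1\!\int\|z\|_{L^4}^4\,d\mu_t\,dt<\infty$;
\item[(e)] $\int_0^1\!\int\|f(z)\|\,d\mu_t\,dt<\infty$.
\end{enumerate}
\end{theorem}

Apart from (b), these cases reduce to classical uniqueness arguments, such as those of \cite{bf} for (a) and \cite{we} for (c).

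\begin{proof}
We use the superposition principle in $\R^\infty$ \cite[Theorem 7.1]{at}. It states that a narrowly continuous solution of the continuity equation, for a Borel vector field each of whose coordinates is integrable against $\mu_t\,dt$, is the family of time marginals of a probability measure on integral curves with absolutely continuous coordinates. In a real Fourier basis, the required integrability follows from \eqref{L3}.

Almost every such curve $u$ lies in $L^3([0,1]\times\T^3)$, and its Fourier coefficients solve \eqref{ode}. Thus $w:=u-y$ satisfies
\[
w(t)=-\int_0^te^{(t-\sigma)A\Delta}\,\Gamma(\sigma)\,d\sigma,\qquad\Gamma:=g(y+w)-g(y)\in L^1 .
\]
It remains to show that $w=0$.

If $A$ is a multiple of the identity, Kato's inequality gives
\begin{equation}\label{kato}
\|w(t)\|_{L^1}\le-\int_0^t\!\!\int_{\T^3}\frac{w}{|w|}\cdot\Gamma ,
\end{equation}
with the Euclidean norm and $w/|w|:=0$ where $w=0$. (Mollify in $x$, multiply by $w/\sqrt{|w|^2+\delta^2}$, and pass to the limit.) The right-hand side is non-positive by \eqref{mono}, which proves (a).

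In case (b), $W$ is strictly convex, because a coercive polynomial is not affine on any segment. Let $\omega_i:=W(e_i)^{-1/4}$, where $e_1,e_2$ is the standard basis. Choose any signs and put $a:=\pm\omega_1e_1$, $b:=\pm\omega_2e_2$. Since $W(-b)=W(a)$, strict convexity gives $g(a)\cdot(a+b)>0$. If $\xi=\lambda a+\lambda'(a+b)$ with $\lambda,\lambda'\ge0$, then
\[
g(\xi)\cdot(a+b)\ge\lambda^3g(a)\cdot(a+b),
\]
with strict inequality when $\lambda'>0$. Exchanging $a$ and $b$ and using homogeneity, we obtain $g(\xi)\cdot(a+b)\ge c|\xi|^3$ on the closed quadrant spanned by $a$ and $b$, for some $c>0$. Hence $n(\xi):=(\omega_1\operatorname{sgn}\xi_1,\omega_2\operatorname{sgn}\xi_2)$ satisfies $n(\xi)\cdot g(\xi)\ge c|\xi|^3$ on $\R^2$; on the axes, average over the two adjacent quadrants. Since $y$ is bounded,
\[
-n(w)\cdot\Gamma\le-c|w|^3+C|w|^2+C|w|\le C'|w| .
\]
Apply \eqref{kato} to each component, add with weights $\omega_i$, and use Gr\"onwall's lemma.

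In case (c), $u\in L^\infty(0,1;L^q)$ for some $q>3$. Then $\|\Gamma\|_{L^{q/3}}\le C\|w\|_{L^q}$, and so
\[
\|w(t)\|_{L^q}\le C\int_0^t(t-\sigma)^{-3/q}\|w(\sigma)\|_{L^q}\,d\sigma ,
\]
which forces $w=0$. In case (d), $w\in L^4$ and $\Gamma\in L^{4/3}$. The energy estimate for the equation mollified in $x$ passes to the limit and gives $\frac12\|w(t)\|^2\le-\iint w\cdot\Gamma\le0$. In case (e), $u$ is absolutely continuous in $\HH$, and dissipativity gives $\frac d{dt}\|w\|^2\le0$.
\end{proof}

\begin{remark}
The proof in \cite{chms} relies on its Lemma 6, which uses $f\in L^2(\mu_t;\HH)$ and the metric differentiability of $\mu_t$ for the Wasserstein distance. Neither is part of the definition of a solution. Hypothesis (e) is a suitable addition: the argument for it uses only superposition and dissipativity, and extends to quasi-dissipative operators by Gr\"onwall's lemma. By Theorem \ref{gap}, it cannot be replaced by the componentwise bound \eqref{pettis}.
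\end{remark}

\section{Consequences for the moment-SOS hierarchy}\label{sec:sos}

In \cite[Section 6]{chms}, the measures are constrained to a compact superlevel set of a polynomial. The simplest such sets are the balls
\[
\Y_s:=\{z\in\HH:\rho^2-\|z\|_{H^s}^2\ge0\},\qquad s>0,
\]
whose defining polynomial is quadratic in the Fourier coefficients. Let $L$ and $\Psi$ be continuous on $\Y_s$ for the topology of $\HH$, and let
\[
J_s:=\inf\Big\{\int_0^1\!\!\int L\,d\mu_t\,dt+\int\Psi\,d\mu_1\Big\},
\]
where the infimum is over the strong measure-valued solutions supported in $\Y_s$ with $\mu_0=\delta_{y_0}$.

\begin{corollary}
Let $f$ be amplifying, and let $y_0$ be smooth with $\|y_0\|_{H^s}<\rho$. If $s>1/2$, no curve other than $\delta_{y(t)}$ is feasible. If $0<s<1/2$, then
\[
J_s=\min_{\Y_s}L+\min_{\Y_s}\Psi .
\]
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{nogap}(c), since \eqref{L3} is then automatic. For the second, take a curve $v$ in the open ball which moves quickly from $y_0$ to a near-minimizer of $L$, waits there, and moves quickly to a near-minimizer of $\Psi$ at the end. Apply Theorem \ref{gap} with small $\varepsilon$, and use uniform continuity on the compact set $\Y_s$. The reverse inequality is trivial.
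\end{proof}

Below the threshold, the linear problem thus has the value it would have without any dynamics. For example, if $y_0=0$, $L=0$ and $\Psi(z)=-\|z\|^2$, the true value is $0$, whereas $J_s=-\rho^2$.

The last step of the proof of Theorem \ref{gap} applies equally to polynomials in time and finitely many Fourier coefficients, since the support is bounded. The spurious solutions therefore satisfy all the moment equations, and all moment and localizing matrix inequalities. No hierarchy of relaxations of this problem can exclude them, whatever the algebraic and harmonic degrees. A terminal moment matrix of rank one is no safeguard either, since $\mu_1$ is a Dirac measure.

One additional linear constraint repairs the formulation. The strong solution satisfies
\[
\int_0^1\!\!\int_\HH\langle g(z),z\rangle\,d\mu_t\,dt\le\tfrac12\|y_0\|^2
\]
by the energy identity. By \eqref{mono} and Theorem \ref{nogap}(d), it is the only measure-valued solution that does.

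\section{Conclusion}\label{sec:conc}

Dissipativity controls the solutions of the Liouville equation whose energy balance is meaningful, but the equation does not force its solutions into that class. For scalar reaction-diffusion equations, Kato's inequality hides the difference. For systems it can be as large as possible, even when the energy is convex.

Several questions remain open. We have not decided the endpoint $s=1/2$. Among the diffusion coefficients in \eqref{rd}, the undecided case is $N\ge3$ with exactly two distinct values; with three or more distinct values, a gap follows by appending decoupled equations to a system from Lemma \ref{three}. The potentials of Lemma \ref{three} come from a dimension count, and an explicit one would be welcome. Finally, we do not know the least exponent $q\in[3,4]$ beyond which space-time integrability of $|z|^q$ excludes a gap.

\section*{Appendix}

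\subsection*{Proof of Lemma \ref{three}}

Let $\mathbf 1:=(1,\dots,1)$. For $h\in C_c^\infty(\R^4)$, put $V_h:=(G*h)\mathbf 1$ and define the cubic form
\[
c_h(\eta):=\int_{\R^4}(\eta\cdot V_h)^3,\qquad\eta\in\R^N .
\]

{\it Step 1: the forms $c_h$ with $h\ge0$ span all cubic forms.} Otherwise there is a non-zero symmetric trilinear form $Q$ with $\int Q(V_h,V_h,V_h)=0$ for all $h\ge0$. By polarization and linearity, $\int Q(V_{h_1},V_{h_2},V_{h_3})=0$ for all complex $h_1,h_2,h_3\in C_c^\infty$. Take
\[
h_n:=\prod_{j=1}^N(\partial_t-d_j\Delta)\,\psi_n,\qquad\psi_n(p):=\chi(\epsilon p)\,e^{\mathrm i(\tau_nt+k_n\cdot x)},
\]
where $\chi\ge0$ is a bump function, $k_n\ne0$, $\sum k_n=0$ and $\sum\tau_n=0$. The $l$-th component of $V_{h_n}$ is $\prod_{j\ne l}(\partial_t-d_j\Delta)\psi_n$. Multiplying the identity by $\epsilon^4$ and letting $\epsilon\to0$ gives
\[
Q\big(q(\sigma_1),q(\sigma_2),q(\sigma_3)\big)=0,\qquad\sigma_n:=\frac{\tau_n}{|k_n|^2},\quad q(\sigma):=\Big(\prod_{j\ne l}(\mathrm i\sigma+d_j)\Big)_{l=1,\dots,N}.
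\]
With $|k_1|=|k_2|=1$ and $0<|k_3|<2$, we reach all triples with $\sigma_1,\sigma_2>0$ and $\sigma_3<-(\sigma_1+\sigma_2)/4$. This set is open, so the polynomial identity holds for all complex $\sigma_n$. As the $d_j$ are distinct, $q(\mathrm id_l)$ is a non-zero multiple of the $l$-th basis vector. Hence $Q=0$, a contradiction.

{\it Step 2: choice of $W$.} By Step 1, the convex cone $\mathcal C$ generated by the $c_h$, $h\ge0$, has non-empty interior. The products of a linear and a quadratic form make up a null set of cubic forms, because
\[
N+\tfrac12N(N+1)<\tfrac16N(N+1)(N+2)\qquad\text{for }N\ge3 .
\]
Choose $c$ in the interior of $\mathcal C$ with no real linear factor.

The convex cone generated by the vectors $c(\eta)\eta$ is all of $\R^N$. Indeed, otherwise $c(\eta)(\xi\cdot\eta)\ge0$ for some $\xi\ne0$ and all $\eta$. Then $c$ vanishes on $\xi^\perp$, and so has a linear factor.

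Take a basis $\eta_1,\dots,\eta_N$ and write $-\sum_{a\le N}c(\eta_a)\eta_a$ as a non-negative combination of vectors $c(\eta)\eta$. Absorbing the coefficients by homogeneity, we get a finite spanning family $(\eta_a)$ with $\sum_ac(\eta_a)\eta_a=0$. Define
\[
W(u):=\tfrac14\sum_a(\eta_a\cdot u)^4 .
\]

{\it Step 3: amplification.} Consider the linear map $M(c'):=\sum_ac'(\eta_a)\eta_a$ on cubic forms. It sends $c_h$ to $F_h(\mathbf 1)$, and it sends the form $\eta\mapsto(\eta\cdot u)^3$ to $\nabla W(u)$. It is onto, because $\nabla W(u)\cdot u>0$ for $u\ne0$. Since $M(c)=0$ and $c$ is interior, the cone $M(\mathcal C)$ contains a neighborhood of the origin, and so equals $\R^N$.

Thus finitely many vectors $F_h(\mathbf 1)$ generate $\R^N$ as a convex cone. This property survives small changes of $W$ and of the vector $\mathbf 1$. After adding a small multiple of $|u|^4$ to $W$, we obtain an open set of strictly convex quartic forms for which $\KK(\xi)=\R^N$ for all $\xi$ near $\mathbf 1$.

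Choose a basis $\xi_1,\dots,\xi_N$ of vectors near $\mathbf 1$, and set $|\sum\lambda_j\xi_j|_*:=\sum|\lambda_j|$. Lemma \ref{crit} with $\zeta=-\xi_j$ gives $(1+\tau)\NN(\xi_j)\le1+o(\tau)$, so $\NN(\xi_j)<1$. As $\NN$ is a seminorm, $\NN(\xi)<|\xi|_*$ for all $\xi\neq0$. \qed

\subsection*{Proof of Lemma \ref{gl}}

We first show that $g(A^{-1}\xi)\in\KK(\xi)$, using a force concentrated near a fixed point in space. (Stationary point singularities are also the mechanism in \cite{ns}.) Let $\psi\in C_c^\infty(\R)$ be non-negative and non-zero, and put
\[
V(t,x):=\int_0^\infty G(\sigma,x)\psi(t-\sigma)\,d\sigma .
\]
The Fourier transform gives $\int_0^\infty G(\sigma,x)\,d\sigma=A^{-1}/(4\pi|x|)$. Hence
\[
\Big|V(t,x)-\frac{\psi(t)A^{-1}}{4\pi|x|}\Big|\le C\int_0^\infty\sigma^{-3/2}\min(\sigma,1)\,d\sigma<\infty .
\]
Also $|V(p)|\le C[p]^{-3}$ for large $p$. So $V=aA^{-1}+E$ with $E\in L^3(\R^4)$, where $a:=\psi(t)1_{|x|<1}/(4\pi|x|)$ is non-negative and is not in $L^3$.

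Let $h_\delta(t,x):=\psi(t)\eta_\delta(x)$, where $\eta_\delta\ge0$ is a mollifier. Then $G*h_\delta=a_\delta A^{-1}+E_\delta$, with $a_\delta\ge0$, $\|a_\delta\|_{L^3}\to\infty$ and $E_\delta$ bounded in $L^3$. By H\"older's inequality, $F_{h_\delta}(\xi)/\|a_\delta\|_{L^3}^3\to g(A^{-1}\xi)$, as claimed.

For \eqref{cgl}, take the Euclidean norm. The cost is invariant under multiplication by complex numbers of modulus one, so $\NN(\xi)=\NN(1)|\xi|$. The cone $\KK(1)$ contains
\[
\zeta:=g(A^{-1}1)=\frac{(1+\mathrm i\beta)(1-\mathrm i\alpha)}{(1+\alpha^2)^2},
\]
whose real part is negative when $1+\alpha\beta<0$. Lemma \ref{crit} gives $\NN(1)|1-\tau\zeta|\le1+o(\tau)$, and therefore $\NN(1)<1$. \qed

\subsection*{Proof of Lemma \ref{conc}}

{\it Step 1: finitely many profiles.} Inscribe in the unit sphere a polytope with vertices $\xi_1,\dots,\xi_n$ which contains a centered ball of radius close to one, and triangulate its boundary. Barycentric coordinates give Lipschitz, positively homogeneous functions $a_i\ge0$. Choosing profiles $B_i$ of mass $\xi_i$ and nearly minimal cost, we obtain
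\begin{equation}\label{bary}
\sum_ia_i(\xi)\xi_i=\xi,\qquad\sum_ia_i(\xi)\le2|\xi|,\qquad\sum_ia_i(\xi)\cost(B_i)\le\theta|\xi| .
\end{equation}
Constants below may depend on these choices, but not on $u$, $R$, $\Lambda$ or $\ell$.

{\it Step 2: building blocks.} Let $r:=\ell^4$, and let $b_i$ be the image of $B_i$ under the scaling \eqref{scale}. Let $\chi$ be smooth, equal to one on $[p]\le1/4$ and supported in $[p]\le1/2$. Put $K(t,x):=\chi(t/\ell^2,x/\ell)G(t,x)$. Then $PK=\delta_0I-\varrho$, where $\varrho$ is smooth, $\int\varrho=I$ and $|\varrho|\le C\ell^{-5}$. Define
\[
w_i:=K*b_i,\qquad\bar b_i:=\varrho*b_i,\qquad\text{so that}\quad Pw_i=b_i-\bar b_i .
\]
For small $\ell$, these functions are supported in $[p]\le\ell$, so they can be regarded as functions on $\R\times\T^3$. Moreover $w_i=G*b_i$ on $[p]\le\ell/8$. From \eqref{G}, placing the derivatives on $b_i$ when $[p]\le Cr$ and on $K$ otherwise, we get
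\begin{equation}\label{block}
|\partial^\nu w_i(p)|\le Cr^2(r+[p])^{-3-\nu},\qquad\nu\le4 .
\end{equation}
Consequently
\begin{equation}\label{ints}
\begin{gathered}
\int|w_i|\le Cr^2\ell^2,\qquad\int|w_i|^2\le Cr^3,\qquad\int\big(|\partial_tw_i|+|\nabla^2w_i|\big)\le Cr^2|\log\ell|,\\
\int|b_i+g(w_i)|\le r^2\cost(B_i)+Cr^6\ell^{-4},\\
\int\bar b_i=r^2\xi_i,\qquad\int|\bar b_i|\le Cr^2,\qquad\int|\bar b_i|^2\le Cr^4\ell^{-5}.
\end{gathered}
\end{equation}

{\it Step 3: random placement.} Let $\tau:=r^2/(2\Lambda)$. Independently for each $j\in\mathbb Z$, draw a point $Z_j$ uniformly in $[j\tau,(j+1)\tau)\times\T^3$. Given $Z_j$, draw a label $I_j$, equal to $i\in\{1,\dots,n\}$ with probability $a_i(R(Z_j))/(2\Lambda)$, and to $0$ otherwise. This is possible by \eqref{bary}, and only finitely many labels are non-zero.

For any functions $\Phi_1,\dots,\Phi_n$ supported in $[p]\le\ell$, set $\Phi_0:=0$ and $\Phi^j:=\Phi_{I_j}(\cdot-Z_j)$. Since $a_i\circ R$ is $C\Lambda$-Lipschitz,
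\begin{equation}\label{mean}
\begin{split}
\sum_j\E\,\Phi^j(p)&=r^{-2}\sum_i\int a_i(R(p-q))\Phi_i(q)\,dq\\
&=r^{-2}\sum_i\Big(a_i(R(p))\int\Phi_i+O(\Lambda\ell)\int|\Phi_i|\Big).
\end{split}
\end{equation}
The correction is $w:=\sum_jw^j$. It has the required support, and \eqref{c2} follows from \eqref{ints} and \eqref{mean}.

{\it Step 4: the new residual.} By \eqref{upd},
\[
R'=\sum_j\big(b^j+g(w^j)\big)+\Big(R-\sum_j\bar b^j\Big)+\Big(g(u+w)-g(u)-\sum_jg(w^j)\Big).
\]
By \eqref{bary}, \eqref{ints} and \eqref{mean}, the expected norm of the first term at $p$ is at most $\theta|R(p)|+C\Lambda\ell$.

The second term has mean $O(\Lambda\ell)$. By independence, its variance is at most $C\sum_j\E|\bar b^j(p)|^2\le C\Lambda r^2\ell^{-5}=C\Lambda\ell^3$. Its expected norm is therefore at most $C\Lambda\ell$.

The third term is a sum of trilinear expressions in $u$ and the $w^j$, in each of which the three factors are not all the same. Let $S_k:=\sum_j\E|w^j(p)|^k$. Then $S_1\le C\Lambda\ell^2$ and $S_2\le C\Lambda r$. By independence, the expected norm of this term is at most
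\[
C\big(\Lambda^2S_1+\Lambda S_2+\Lambda S_1^2+S_1S_2+S_1^3\big)\le C\Lambda^3\ell^2 .
\]
Adding the three bounds proves \eqref{c1}.

{\it Step 5: bounds for every realization.} From \eqref{block}, interpolating between $L^2$ and $H^1$ for the first estimate,
\[
\|w_i(t)\|_{H^s}\le Cr^2(r^2+|t|)^{-3/4-s/2},\qquad\|\partial^\nu w_i(t)\|_{L^\infty}\le Cr^2(r^2+|t|)^{-(3+\nu)/2}.
\]
Also $w_i(t)=0$ for $|t|>\ell^2$. There is one point $Z_j$ in each slab of length $\tau\le r^2$, so sums over $j$ are bounded by $C/\tau$ times the corresponding integrals in time. Since $s<1/2$, this yields
\[
\|w(t)\|_{H^s}\le C\Lambda\int_0^{2\ell^2}\sigma^{-3/4-s/2}\,d\sigma\le C\Lambda\ell^{1/2-s},\qquad\|\partial^\nu w\|_{L^\infty}\le C\Lambda r^{-1-\nu}.
\]
By \eqref{upd}, the $C^1$ norms of $u'$ and $R'$ are at most $C\Lambda^3r^{-5}=C\Lambda^3\ell^{-20}$. \qed

\subsection*{Proof of Lemma \ref{zero}}

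By amplification and compactness, we may choose $\theta<1$ in Lemma \ref{conc}. It suffices to prove
\begin{equation}\label{impr}
\NN\Big(\int B\Big)\le\theta\cost(B)
\end{equation}
for every profile $B$. Indeed, taking the infimum then gives $\NN\le\theta\NN$, so $\NN=0$.

Let $\epsilon>0$. Using a cutoff, write $B+g(G*B)=R+R_1$, where $R\in C_c^\infty$, $\int|R|\le\cost(B)$ and $\int|R_1|\le\epsilon\cost(B)$. These conditions and \eqref{impr} are invariant under translations and under \eqref{scale}. We may therefore assume that $R$ is supported in $\R\times(1/4,3/4)^3$.

Let $u$ be smooth, compactly supported in $\R\times(0,1)^3$, and equal to $G*B$ near the support of $R$. Regard $(u,R)$ as a pair on the torus and apply Lemma \ref{conc}. For small $\ell$, the correction $w$ is supported where $u=G*B$, and $R'$ is supported in a fixed compact set. Integrating \eqref{c1}, we find a realization with $\int|R'|\le\theta\cost(B)+O(\ell)$.

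Now regard $w$ as a compactly supported function on $\R^4$. The profile $B':=B+Pw$ has the same mass as $B$, and $G*B'=G*B+w$. Hence $B'+g(G*B')=R'+R_1$, and
\[
\cost(B')\le(\theta+\epsilon)\cost(B)+O(\ell).
\]
Letting $\ell\to0$ and then $\epsilon\to0$ proves \eqref{impr}. \qed

\subsection*{Proof of Lemma \ref{glue}}

On each interval $I=[t_0,t_0+T]$ between consecutive points of $\mathcal T$, solve
\begin{equation}\label{loc}
P\zeta=-R-\big(g(u+\zeta)-g(u)\big),\qquad\zeta(t_0)=0 .
\end{equation}
The map $\zeta\mapsto g(u+\zeta)-g(u)$ is $C\Lambda^2$-Lipschitz on the unit ball of $X:=C(I;C^1(\T^3))$. For large $\Lambda$, Duhamel's formula and the contraction principle give a solution with $\|\zeta\|_X\le C\Lambda T=C\Lambda^{-3}$. It is smooth by parabolic regularity, and it vanishes if $R=0$ on $I$.

The right-hand side of \eqref{loc} equals $-R+O(\Lambda^{-1})$ in $X$, so its norm is at most $C\Lambda$. The operator $\nabla e^{tA\Delta}$ has norm at most $Ct^{-1/2}$ on $L^\infty$. Hence $|\nabla^2\zeta|\le C\Lambda T^{1/2}=C\Lambda^{-1}$, and so $\partial_t\zeta=-R+O(\Lambda^{-1})$. Since $R$ varies by at most $\Lambda T$ over $I$ at fixed $x$, we deduce the pointwise bound
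\[
|\zeta|\le T\big(|R|+C\Lambda^{-1}\big).
\]

Let $\chi:I\to[0,1]$ be a rescaled fixed cutoff, equal to zero near the endpoints and to one at distance at least $T/8$ from them. Define $w:=\chi\zeta$ on $I$. These pieces join smoothly, and
\[
R'=(1-\chi)R+\dot\chi\,\zeta+\big(g(u+\chi\zeta)-g(u)\big)-\chi\big(g(u+\zeta)-g(u)\big).
\]
This expression vanishes on the central part of $I$, where $\chi=1$, and the statements on supports follow. The last two terms are $O(\Lambda^{-1})$ and $|\dot\chi|\le C/T$, which gives \eqref{g1}. We also have $\|w(t)\|_{H^1}\le C\Lambda^{-3}$. Finally, differentiating the formula for $R'$ and using $|\partial_t\zeta|\le C\Lambda$ and $|\ddot\chi|\le C/T^2$ bounds the $C^1$ norms of $u'$ and $R'$ by $C\Lambda^5$. The lemma follows for $C_0$ large enough. \qed

\end{document}
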